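# A Short Proof of the Transient Time Bound for Exact Diffusion with Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Pu proved that exact diffusion with adaptive stepsizes (EDAS), run by $n$ agents on smooth costs with a strongly convex average, matches the rate of centralized stochastic gradient descent after $\mathcal O\big(\frac{n}{1-\lambda_2}\big)$ iterations, where $1-\lambda_2$ is the spectral gap of the mixing matrix $W$. We give a short, self-contained proof of their non-asymptotic bound and of the resulting transient time. We first observe that EDAS is the real part of plain distributed stochastic gradient descent with the complex mixing matrix $W+\mathrm i\sqrt{W-W^2}$, for which the bias caused by heterogeneous costs is purely imaginary. A single induction then finishes the proof. No similarity transformation, Lyapunov function or successive refinement of rates is needed, and all constants are explicit.

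## 1. Introduction

We study a network of $n\ge2$ agents that exchange information with their neighbors in order to solve

$$\min_{x\in\mathbb R^p} f(x):=\frac1n\sum_{j=1}^n f_j(x).\tag{1.1}$$

The cost $f_j$ is smooth and known only to agent $j$, and $f$ is strongly convex with minimizer $x^*$. At iteration $k$, agent $j$ holds a point $x_{j,k}$ and observes a noisy gradient $g_{j,k}$ there. The initial points are deterministic.

**Assumption 1.1.** Let $\mathcal F_k$ be generated by the iterates of all agents up to time $k$. Given $\mathcal F_k$, the vectors $g_{1,k},\dots,g_{n,k}$ are independent, and for some $\sigma_j>0$,

$$\mathbb E[g_{j,k}\mid\mathcal F_k]=\nabla f_j(x_{j,k}),\qquad \mathbb E\big[\|g_{j,k}-\nabla f_j(x_{j,k})\|^2\mid\mathcal F_k\big]\le\sigma_j^2 .$$

The *transient time* of a distributed method is the number of iterations after which its error

$$\mathcal E_k:=\frac1n\sum_{j=1}^n\mathbb E\|x_{j,k}-x^*\|^2$$

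is of order $1/(nk)$, as for centralized stochastic gradient descent (SGD). For distributed SGD (DSGD) it is of order $n/(1-\lambda_2)^2$ [11].

Huang and Pu [5] reduced this to $n/(1-\lambda_2)$ with EDAS, which is Exact Diffusion/NIDS/$D^2$ [14, 7, 12] with stepsizes $\alpha_k=\frac{\theta}{\mu(k+m)}$. In the notation of Section 1.3, their main estimate [5, Theorem 4.4] says that for $\theta>5$ and a suitable $m$ of order $\frac1{1-\lambda_2}$,

$$\begin{aligned}\mathcal E_k\le{}&\frac{4\theta^2\bar\sigma^2}{(3\theta-2)n\mu^2(k+m)}+\mathcal O\Big(\frac1{1-\lambda_2}\Big)\frac1{(k+m)^2}+\mathcal O\Big(\frac{R^2+G^2}{n}\Big)\Big(\frac{3+\lambda_2}{4}\Big)^k\\&+\mathcal O\Big(\frac{G^2}{n(1-\lambda_2)^3}\Big)\frac1{(k+m)^4}+\mathcal O\Big(\frac{R^2}{n(1-\lambda_2)^6}\Big)\frac1{(k+m)^6}.\end{aligned}\tag{1.2}$$

Their transient time [5, Theorem 4.6] is read off from (1.2). The purpose of this paper is to prove both results by a shorter route.

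### 1.1. Related Work

The proof in [5] has three stages. Following [14], it diagonalizes a non-normal $2n\times2n$ primal-dual matrix and bounds the eigenvector matrices. It then combines two coupled recursions in a Lyapunov function with a time-varying weight. The resulting rate is too weak, so it is substituted back into the recursions four times.

Yuan, Alghunaim and Huang [13] independently obtained the transient time $n/(1-\lambda_2)$, up to logarithms, with a similar diagonalization. Alghunaim and Yuan [2] extended it to the Polyak–Łojasiewicz setting through a general similarity transformation. Guo et al. [4] obtained it for ProxSkip with strongly convex local costs. These three results use a constant stepsize tuned to the horizon, so they do not give (1.2). The same holds for the recent one-step Lyapunov analysis of gradient tracking [1] and for compressed exact diffusion with error feedback [3]. The analysis of CEDAS [6] covers decreasing stepsizes, again through transformed recursions and Lyapunov functions.

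Several of our ingredients come from earlier work.

- The split into average and consensus errors is standard [11], and the comparison point that moves with the stepsize is from [5].
- The eigenvalues $\lambda+\mathrm i\sqrt{\lambda-\lambda^2}$ of our complex matrix appear in the diagonalizations of [14, 5]. Our recursion, written in real and imaginary parts, is a rescaling of the primal-dual form in [6, eq. (12)] without compression. Its Euclidean norm is thus a weighted primal-dual norm of the kind used for NIDS [7].
- Real parts of a complex recursion are used in a different context in complex momentum [8].
- Verifying a guessed rate by induction is classical for SGD [9], and was applied to coupled recursions for gradient tracking in [10].

We are not aware of an earlier description of exact diffusion as DSGD with a complex mixing matrix.

### 1.2. Main Contribution

First, we show that EDAS is the real part of a one-step recursion whose mixing matrix contracts disagreement in the ordinary Euclidean norm (Lemma 2.1). This replaces the primal-dual reformulation and its diagonalization.

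Second, we bound the average error and the consensus error by multiples of one explicit sequence (Lemma 3.2). This single induction replaces the Lyapunov function and all four substitutions. Nothing from the cited papers is used as a lemma.

The resulting Theorem 4.1 is slightly stronger than (1.2). It has a smaller leading constant and no geometric term, and it needs no positive lower bound on the eigenvalues of $W$. Theorem 4.3 then gives the transient time.

### 1.3. Notation

The matrices $\mathbf x_k$, $\mathbf g_k$, $\nabla F(\mathbf x_k)$ and $\mathbf x^*$ in $\mathbb R^{n\times p}$ have as their $j$-th rows $x_{j,k}$, $g_{j,k}$, $\nabla f_j(x_{j,k})$ and $x^*$, respectively. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and set

$$\bar x_k:=\frac1n\sum_jx_{j,k},\quad \bar\sigma^2:=\frac1n\sum_j\sigma_j^2,\quad R:=\|\mathbf x_0-\mathbf x^*\|,\quad G:=\|\nabla F(\mathbf x^*)\|.$$

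Let $J:=\frac1n\mathbf 1\mathbf 1^\top$ and $\Pi:=I-J$. For random complex $n\times p$ matrices we use

$$\langle\mathbf u,\mathbf v\rangle_{\mathbb E}:=\tfrac1n\,\mathbb E\operatorname{Re}\operatorname{tr}(\mathbf u^{\mathsf H}\mathbf v),\qquad\|\mathbf u\|_{\mathbb E}^2:=\tfrac1n\,\mathbb E\|\mathbf u\|^2 .$$

Thus $\mathcal E_k=\|\mathbf x_k-\mathbf x^*\|_{\mathbb E}^2$.

**Assumption 1.2.** Every $\nabla f_j$ is $L$-Lipschitz, and $\langle\nabla f(x)-\nabla f(x'),x-x'\rangle\ge\mu\|x-x'\|^2$ for all $x,x'$, where $\mu>0$. The individual $f_j$ need not be convex.

**Assumption 1.3.** The mixing matrix $W$ is real and symmetric, $W\mathbf 1=\mathbf 1$, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$.

Both are implied by the assumptions of [5]. We put $\kappa:=L/\mu\ge1$ and $\delta:=1-\sqrt{\lambda_2}\ge\frac{1-\lambda_2}{2}$. Constants in $\mathcal O(\cdot)$ may depend on $\theta,\mu,L,\bar\sigma$ and on the constants in any $\mathcal O(\cdot)$ hypothesis, but not on $n,k,\lambda_2,R,G$. Assumptions 1.1–1.3 are in force throughout.

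Section 2 derives the complex form of EDAS, and Section 3 contains the induction. Section 4 states the main results, Section 5 gives an example concerning their hypotheses, and Section 6 concludes.

## 2. Algorithm

With $\alpha_k=\frac{\theta}{\mu(k+m)}$, EDAS is the iteration

$$\begin{aligned}\mathbf x_1&=W(\mathbf x_0-\alpha_0\mathbf g_0),\\ \mathbf x_{k+1}&=W(2\mathbf x_k-\mathbf x_{k-1}-\alpha_k\mathbf g_k+\alpha_{k-1}\mathbf g_{k-1}),\qquad k\ge1.\end{aligned}\tag{2.1}$$

Define

$$S:=(W-W^2)^{1/2},\qquad A:=W+\mathrm iS .$$

The matrix $A$ is used only in the analysis. Since $S$ is real and symmetric, commutes with $W$ and annihilates $\mathbf 1$, we have

$$AJ=JA=J,\qquad A^{\mathsf H}A=W,\qquad A^2=2WA-W.\tag{2.2}$$

The second identity shows that, for every complex $\mathbf u$,

$$\|A\Pi\mathbf u\|\le\sqrt{\lambda_2}\,\|\Pi\mathbf u\|=(1-\delta)\|\Pi\mathbf u\|.\tag{2.3}$$

The third identity links $A$ to EDAS.

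**Lemma 2.1.** Let $\mathbf g_k$ be the gradients sampled by EDAS, and define

$$\mathbf z_0:=\mathbf x_0,\qquad\mathbf z_{k+1}:=A(\mathbf z_k-\alpha_k\mathbf g_k).\tag{2.4}$$

Then $\mathbf x_k=\operatorname{Re}\mathbf z_k$, and $\mathbf z_k$ is $\mathcal F_k$-measurable.

*Proof.* Clearly $\operatorname{Re}\mathbf z_1=\mathbf x_1$. For $k\ge1$, (2.2) gives

$$A\mathbf z_k=A^2(\mathbf z_{k-1}-\alpha_{k-1}\mathbf g_{k-1})=W(2\mathbf z_k-\mathbf z_{k-1}+\alpha_{k-1}\mathbf g_{k-1}).$$

Subtract $\alpha_kA\mathbf g_k$ and take real parts. This shows that $\operatorname{Re}\mathbf z_k$ obeys (2.1), so it equals $\mathbf x_k$.

By (2.1), the iterates $\mathbf x_0,\dots,\mathbf x_k$ determine $W\mathbf g_l$ for all $l<k$. Since $\ker W=\ker A$, they also determine $A\mathbf g_l$, and hence $\mathbf z_k$. ∎

### 2.1. Optimality Condition

Recursion (2.4) has the form of DSGD, so the nonzero local gradients at $x^*$ displace its fixed point. The next lemma shows that the displacement is purely imaginary. The gradients, which are evaluated at the real part, are therefore unaffected by it.

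**Lemma 2.2.** There is a real $n\times p$ matrix $\mathbf h$ such that

$$J\mathbf h=\mathbf 0,\qquad A\big(\nabla F(\mathbf x^*)+\mathrm i\mathbf h\big)=\mathrm i\mathbf h,\qquad\|\mathbf h\|^2\le\frac{G^2}{1-\lambda_2}.$$

*Proof.* Optimality of $x^*$ means $J\nabla F(\mathbf x^*)=\mathbf 0$. Hence $\nabla F(\mathbf x^*)=(I-W)\mathbf u$ for a real $\mathbf u$ with $\|\mathbf u\|\le G/(1-\lambda_2)$. Take $\mathbf h:=S\mathbf u$. Then $J\mathbf h=\mathbf 0$ and

$$(I-A)\,\mathrm i\mathbf h=S^2\mathbf u+\mathrm iS(I-W)\mathbf u=(W+\mathrm iS)(I-W)\mathbf u=A\nabla F(\mathbf x^*).$$

Finally, $\|\mathbf h\|^2=\operatorname{tr}\big(\mathbf u^\top W\nabla F(\mathbf x^*)\big)\le\|\mathbf u\|\,G$. ∎

### 2.2. Preliminary Analysis

We measure the error from the displaced point $\mathbf x^*-\mathrm i\alpha_k\mathbf h$. Let

$$\mathbf e_k:=\mathbf z_k-\mathbf x^*+\mathrm i\alpha_k\mathbf h,\qquad\mathbf d_k:=\nabla F(\mathbf x_k)-\nabla F(\mathbf x^*),\qquad\mathbf s_k:=\mathbf g_k-\nabla F(\mathbf x_k).$$

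By (2.4), Lemma 2.2 and $A\mathbf x^*=\mathbf x^*$,

$$\mathbf e_{k+1}=A(\mathbf e_k-\alpha_k\mathbf d_k-\alpha_k\mathbf s_k)-\mathrm i(\alpha_k-\alpha_{k+1})\mathbf h.\tag{2.5}$$

We have $\operatorname{Re}\mathbf e_k=\mathbf x_k-\mathbf x^*$. Also, $J\mathbf z_k$ is real because $JA=J$, so $J\mathbf e_k=\mathbf 1(\bar x_k-x^*)^\top$. Define the average error and the consensus error by

$$a_k:=\|J\mathbf e_k\|_{\mathbb E},\qquad b_k:=\|\Pi\mathbf e_k\|_{\mathbb E}.$$

Taking real parts does not increase norms, so

$$\mathcal E_k\le a_k^2+b_k^2,\qquad\|\Pi\mathbf x_k\|_{\mathbb E}\le b_k,\qquad\|\mathbf d_k\|_{\mathbb E}^2\le L^2(a_k^2+b_k^2).\tag{2.6}$$

## 3. Analysis

From now on we assume

$$\theta\ge3,\qquad m\ge\frac{24\,\theta\kappa^2}{\delta}.\tag{3.1}$$

Writing $\varepsilon_k:=\mu\alpha_k=\frac{\theta}{k+m}$, this gives $\kappa^2\varepsilon_k\le\delta/24$ for all $k\ge0$.

### 3.1. Supporting Lemmas

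**Lemma 3.1.** For all $k\ge0$,

$$a_{k+1}^2\le(1-2\varepsilon_k)a_k^2+2\kappa\varepsilon_ka_kb_k+\kappa^2\varepsilon_k^2(a_k^2+b_k^2)+\frac{\alpha_k^2\bar\sigma^2}{n},\tag{3.2}$$

$$b_{k+1}^2\le\Big[(1-\delta)b_k+\kappa\varepsilon_k(a_k+b_k)+\frac{\alpha_k\|\mathbf h\|_{\mathbb E}}{k+m}\Big]^2+\alpha_k^2\bar\sigma^2.\tag{3.3}$$

*Proof.* Assumption 1.1 gives $\mathbb E[\mathbf s_k\mid\mathcal F_k]=\mathbf 0$, $\|\mathbf s_k\|_{\mathbb E}^2\le\bar\sigma^2$ and $\|J\mathbf s_k\|_{\mathbb E}^2\le\bar\sigma^2/n$. The other terms on the right of (2.5) are $\mathcal F_k$-measurable, so their cross terms with the noise vanish.

Applying $J$ to (2.5) therefore yields

$$a_{k+1}^2\le a_k^2-2\alpha_k\langle J\mathbf e_k,\mathbf d_k\rangle_{\mathbb E}+\alpha_k^2\|\mathbf d_k\|_{\mathbb E}^2+\frac{\alpha_k^2\bar\sigma^2}{n}.$$

Split $\mathbf d_k$ into $\nabla F(J\mathbf x_k)-\nabla F(\mathbf x^*)$ and $\nabla F(\mathbf x_k)-\nabla F(J\mathbf x_k)$. The second part has norm at most $Lb_k$, so

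$$\langle J\mathbf e_k,\mathbf d_k\rangle_{\mathbb E}\ge\mathbb E\langle\bar x_k-x^*,\nabla f(\bar x_k)-\nabla f(x^*)\rangle-La_kb_k\ge\mu a_k^2-La_kb_k.$$

Together with (2.6), this proves (3.2).

Applying $\Pi$, which commutes with $A$, yields

$$b_{k+1}^2\le\big\|A\Pi(\mathbf e_k-\alpha_k\mathbf d_k)-\mathrm i(\alpha_k-\alpha_{k+1})\mathbf h\big\|_{\mathbb E}^2+\alpha_k^2\bar\sigma^2.$$

Now (3.3) follows from the triangle inequality, (2.3), (2.6) and $0\le\alpha_k-\alpha_{k+1}\le\alpha_k/(k+m)$. ∎

### 3.2. Preliminary Convergence Results

The coupling in (3.2) is harmless while $b_k$ is small relative to $a_k/\kappa$. We therefore bound both errors by the same sequence, scaled by constants in the ratio $5\kappa$. Define $r_k>0$ by

$$r_k^2:=\frac1{25\kappa^2}\cdot\frac{2\theta^2\bar\sigma^2}{(3\theta-2)n\mu^2(k+m)}+\frac{2\alpha_k^2\bar\sigma^2}{\delta}+\alpha_k^2\|\mathbf h\|_{\mathbb E}^2\Big(\frac m{k+m}\Big)^2+\frac{R^2}{n}\Big(\frac m{k+m}\Big)^{3\theta/2}.$$

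The four terms account for the averaged noise, the remaining noise, the displacement and the initial error.

**Lemma 3.2.** Under (3.1), $a_k\le5\kappa r_k$ and $b_k\le r_k$ for all $k\ge0$.

*Proof.* **Step 1: $r_k$ decays slowly.** With $t=k+m$, each term of $r_k^2$ has the form $ct^{-\nu}$, where $c\ge0$ and $\nu\in\{1,2,4,\frac{3\theta}2\}$. By convexity of $t^{-\nu}$,

$$c(t+1)^{-\nu}\ge\Big(1-\frac\nu t\Big)ct^{-\nu}=\Big(1-\frac32\varepsilon_k\Big)ct^{-\nu}+\Big(\frac{3\theta}2-\nu\Big)ct^{-\nu-1}.$$

The last summand is nonnegative since $\theta\ge3$. For the first term of $r_k^2$ it equals $\alpha_k^2\bar\sigma^2/(25\kappa^2n)$. Adding the four inequalities gives

$$r_{k+1}^2\ge\Big(1-\frac32\varepsilon_k\Big)r_k^2+\frac{\alpha_k^2\bar\sigma^2}{25\kappa^2n}.\tag{3.4}$$

**Step 2: induction.** The claim holds for $k=0$, because

$$a_0^2+b_0^2=\frac{R^2}{n}+\alpha_0^2\|\mathbf h\|_{\mathbb E}^2\le r_0^2.$$

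Suppose that it holds for $k$. All coefficients in (3.2) are nonnegative, and $\kappa^2\varepsilon_k\le\frac1{24}$. Hence

$$a_{k+1}^2\le\Big(1-2\varepsilon_k+\frac25\varepsilon_k+\frac1{12}\varepsilon_k\Big)25\kappa^2r_k^2+\frac{\alpha_k^2\bar\sigma^2}{n}\le25\kappa^2r_{k+1}^2,$$

where the last step uses $\frac25+\frac1{12}<\frac12$ and (3.4).

For (3.3), the induction hypothesis, the definition of $r_k$ and (3.1) give

$$\kappa\varepsilon_k(a_k+b_k)\le6\kappa^2\varepsilon_kr_k\le\frac\delta4r_k,\qquad\frac{\alpha_k\|\mathbf h\|_{\mathbb E}}{k+m}\le\frac{r_k}m\le\frac\delta{12}r_k,\qquad\alpha_k^2\bar\sigma^2\le\frac\delta2r_k^2.$$

Therefore

$$b_{k+1}^2\le\Big(1-\frac{2\delta}3\Big)^2r_k^2+\frac\delta2r_k^2\le\Big(1-\frac\delta6\Big)r_k^2\le r_{k+1}^2,$$

where the last step uses $\frac32\varepsilon_k\le\frac\delta{16}$ and (3.4). ∎

## 4. Main Results

**Theorem 4.1.** Under (3.1), the EDAS iterates satisfy, for all $k\ge0$,

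$$\begin{aligned}\mathcal E_k\le{}&\frac{52}{25}\cdot\frac{\theta^2\bar\sigma^2}{(3\theta-2)n\mu^2(k+m)}\\&+26\kappa^2\left[\frac{4\theta^2\bar\sigma^2}{\mu^2(1-\lambda_2)(k+m)^2}+\frac{\theta^2m^2G^2}{n\mu^2(1-\lambda_2)(k+m)^4}+\frac{R^2}{n}\Big(\frac m{k+m}\Big)^{3\theta/2}\right].\end{aligned}\tag{4.1}$$

In particular, if $\theta\ge4$ and $m=\mathcal O\big(\frac1{1-\lambda_2}\big)$, then (1.2) holds, even with its geometric term deleted.

*Proof.* By (2.6) and Lemma 3.2, $\mathcal E_k\le26\kappa^2r_k^2$. Inserting $\delta\ge\frac{1-\lambda_2}2$ and $\|\mathbf h\|_{\mathbb E}^2\le\frac{G^2}{n(1-\lambda_2)}$ gives (4.1). For $\theta\ge4$, the last exponent may be lowered to $6$, which gives (1.2). ∎

**Remark 4.2.** Theorem 4.1 covers every parameter choice allowed in [5]. There $\theta>5$ and $m\ge24\theta\kappa^2\|U_L\|\|U_R\|/\delta$, where $U_L$ and $U_R$ are eigenvector matrices with $U_LU_R=I$. Thus $\|U_L\|\|U_R\|\ge1$, and (3.1) holds.

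The upper bound $m=\mathcal O\big(\frac1{1-\lambda_2}\big)$ is used implicitly in [5], where powers of $m$ are replaced by powers of $\frac1{1-\lambda_2}$ in the proof of Corollary 4.3. Section 5 shows that (1.2) cannot hold uniformly in $m$. The explicit estimate (4.1) needs no upper bound on $m$.

### 4.1. Transient Time

As in [5], the benchmark is the leading term $\frac{\theta^2\bar\sigma^2}{(2\theta-1)n\mu^2k}$ of the error bound for centralized SGD.

**Theorem 4.3.** Assume (3.1) and $m=\mathcal O\big(\frac1{1-\lambda_2}\big)$. Fix $\nu\in[2,\frac{3\theta}2]$ and let

$$K_T:=\max\left\{\frac n{1-\lambda_2},\ \Big(\frac{G^2}{(1-\lambda_2)^3}\Big)^{1/3},\ \Big(\frac{R^2}{(1-\lambda_2)^\nu}\Big)^{1/(\nu-1)}\right\}.$$

Then $\mathcal E_k\le\mathcal O(1)\,\frac{\theta^2\bar\sigma^2}{(2\theta-1)n\mu^2k}$ for all $k\ge K_T$.

*Proof.* Multiply (4.1) by $nk$ and use $\big(\frac m{k+m}\big)^{3\theta/2}\le\big(\frac mk\big)^\nu$ to obtain

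$$nk\,\mathcal E_k=\mathcal O\Big(1+\frac n{(1-\lambda_2)k}+\frac{G^2}{(1-\lambda_2)^3k^3}+\frac{R^2}{(1-\lambda_2)^\nu k^{\nu-1}}\Big).$$

Each of the three fractions is at most $1$ when $k\ge K_T$. ∎

For $\theta\ge4$, the choice $\nu=6$ gives [5, Theorem 4.6]. The maximum there has a fourth, logarithmic entry, which is not needed here.

**Corollary 4.4.** In the setting of Theorem 4.3, suppose that $R^2=\mathcal O(n^3)$, $G^2=\mathcal O(n^3)$ and $\frac1{1-\lambda_2}=\mathcal O(n^q)$ with $0\le q\le\frac{3\theta}2-4$. Then the transient time of EDAS is $\mathcal O\big(\frac n{1-\lambda_2}\big)$.

*Proof.* Take $\nu=\frac{3\theta}2$. After multiplication by $1-\lambda_2$, the three entries of $K_T$ are $n$, $\mathcal O(n)$ and $\mathcal O\big(n^{(3+q)/(\nu-1)}\big)$. The last is $\mathcal O(n)$ because $3+q\le\nu-1$. ∎

**Remark 4.5.** The corresponding statement [5, Corollary 4.7] places no upper bound on $q$, but it follows from Theorem 4.6 of that paper only for $q\le2$. Corollary 4.4 covers $q\le3.5$ whenever $\theta\ge5$, and any given $q$ once $\theta$ is large enough. Some restriction is necessary, since the conclusion is false for $q>2\theta-4$, as shown next. We make no claim for $\frac{3\theta}2-4<q\le2\theta-4$.

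## 5. An Example

This section justifies the two restrictions in Remarks 4.2 and 4.5 and is not used in the proofs above. Take $p=1$, $f_j(x)=x^2/2$, unit noise variances, $q>0$, and

$$\mathbf x_0=n\mathbf 1,\qquad W=(1-n^{-q})I+n^{-q}J.$$

Then $R^2=n^3$, $G=0$ and $1-\lambda_2=n^{-q}$. Averaging (2.4) gives $\mathbb E\bar x_{k+1}=\big(1-\frac\theta{k+m}\big)\mathbb E\bar x_k$. By Bernoulli's inequality, $1-\frac\theta t\ge\big(\frac{t-\theta}{t-\theta+1}\big)^\theta$ for $t>\theta$. The product telescopes, and

$$\mathcal E_k\ge(\mathbb E\bar x_k)^2\ge n^2\Big(\frac{m-\theta}{k+m-\theta}\Big)^{2\theta}.$$

First fix $n$ and a large $k$, and let $m\to\infty$. This lower bound tends to $n^2$, whereas the right side of (1.2) tends to $\mathcal O(n^2)\big(\frac{3+\lambda_2}4\big)^k$. So (1.2) cannot hold uniformly in $m$.

Next let $m$ be of order $n^q$ and $k=\lceil Cn/(1-\lambda_2)\rceil$ for any fixed $C>0$. Then $nk\,\mathcal E_k=\Omega(n^{q+4-2\theta})$, which is unbounded in $n$ when $q>2\theta-4$.

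## 6. Conclusions

The bound of Huang and Pu follows from two facts. EDAS is the real part of DSGD with a complex mixing matrix whose heterogeneity bias is imaginary, and its average and consensus errors stay below multiples of a single slowly decaying sequence. The first fact holds for any stepsizes and any gradient oracle, so it may also shorten the analysis of exact diffusion in the convex and nonconvex settings.

## References

[1] S. A. Alghunaim, *Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis*, arXiv:2608.16271, 2026.

[2] S. A. Alghunaim and K. Yuan, *A unified and refined convergence analysis for non-convex decentralized learning*, arXiv:2110.09993, 2021.

[3] S. A. Alghunaim and K. Yuan, *CED-EF: Compressed exact diffusion with error feedback for multi-agent learning*, arXiv:2608.23013, 2026.

[4] L. Guo, S. A. Alghunaim, K. Yuan, L. Condat and J. Cao, *Achieving linear speedup with ProxSkip in distributed stochastic optimization*, arXiv:2310.07983, 2023.

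[5] K. Huang and S. Pu, *Improving the transient times for distributed stochastic gradient methods*, arXiv:2105.04851, 2021; IEEE Trans. Automat. Control, 68 (2023), pp. 4127–4142. Statement numbers refer to the May 2021 version.

[6] K. Huang and S. Pu, *CEDAS: A compressed decentralized stochastic gradient method with improved convergence*, arXiv:2301.05872, 2023.

[7] Z. Li, W. Shi and M. Yan, *A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates*, IEEE Trans. Signal Process., 67 (2019).

[8] J. Lorraine, D. Acuna, P. Vicol and D. Duvenaud, *Complex momentum for optimization in games*, AISTATS, 2022.

[9] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim., 19 (2009).

[10] S. Pu and A. Nedić, *Distributed stochastic gradient tracking methods*, arXiv:1805.11454, 2018.

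[11] S. Pu, A. Olshevsky and I. Ch. Paschalidis, *A sharp estimate on the transient time of distributed stochastic gradient descent*, arXiv:1906.02702, 2019.

[12] H. Tang, X. Lian, M. Yan, C. Zhang and J. Liu, *$D^2$: Decentralized training over decentralized data*, ICML, 2018.

[13] K. Yuan, S. A. Alghunaim and X. Huang, *Removing data heterogeneity influence enhances network topology dependence of decentralized SGD*, arXiv:2105.08023, 2021.

[14] K. Yuan, B. Ying, X. Zhao and A. H. Sayed, *Exact diffusion for distributed optimization and learning, Parts I and II*, arXiv:1702.05122 and arXiv:1702.05142, 2017.
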